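# A short proof of rapid mixing for the Dyer–Greenhill chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyer and Greenhill proved that their insert/delete/drag chain for the hard-core model mixes rapidly on graphs of maximum degree Δ ≥ 3 whenever λ ≤ 2/(Δ − 2). They used path coupling below this threshold, and a separate argument based on a martingale hitting-time estimate at the threshold itself. We derive both of their bounds, constants included, from one elementary inequality. The inequality bounds the probability that two copies of the chain disagree, given which steps are deletions. Averaging it proves the first bound, and averaging its square root proves the second in a sharper form. The same argument proves their extension to hypergraphs with maximum degree Δ and maximum edge size m, for 0 < λ ≤ m/((m − 1)Δ − m).

## 1 Introduction

A set of vertices in a graph $G$ is *independent* if it contains no edge. For a parameter $\lambda>0$, the *hard-core model* is the distribution $\pi$ on independent sets in which $\pi(X)$ is proportional to $\lambda^{|X|}$. Dyer and Greenhill [7] introduced a Markov chain for sampling from $\pi$, and gave explicit polynomial bounds on its mixing time when $G$ has maximum degree $\Delta\ge3$ and $\lambda\le 2/(\Delta-2)$. The boundary value of $\lambda$ matters: it is the one needed to count independent sets approximately when $\Delta=4$.

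Below the boundary, the expected distance between two coupled copies of the chain shrinks at each step. At the boundary, the one-step calculation shows only that it does not grow. The known proofs then turn to a second argument, which follows the fluctuations of the distance until it reaches zero.

We show that this second argument is unnecessary. Each step of the chain can begin with a coin toss, made without looking at the state, which decides whether to delete a vertex or to try to add one. A deletion multiplies the expected distance by a factor $a<1$, and an addition by at most a factor $b>1$. Given the tosses, the probability that the copies still disagree is therefore bounded in terms of a product of $a$'s and $b$'s. Since a probability is at most its own square root, we may take square roots before averaging over the tosses. At the boundary the factors have mean 1, so their square roots have mean less than 1. This gives geometric convergence at once.

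Coupling is recalled in Section 1.1. Section 2 states the theorem of Dyer and Greenhill and discusses the earlier proofs and the ideas which we borrow. Section 3 gives the new proof, and Section 4 extends it to hypergraphs.

### 1.1 A review of coupling

Consider a finite Markov chain with transition matrix $P$ and stationary distribution $\pi$, and write

$$d(t)=\max_x\ \frac12\sum_y |P^t(x,y)-\pi(y)|.$$

For $0<\varepsilon<1$, the *mixing time* $\tau(\varepsilon)$ is the least integer $T\ge 0$ such that $d(t)\le\varepsilon$ for all $t\ge T$. Logarithms are natural.

The only general fact we need is the *coupling inequality*. If $(X_t)$ and $(Y_t)$ are copies of the chain on one probability space, with $X_0=x$ and $Y_0$ drawn from $\pi$, then

$$\frac12\sum_y |P^t(x,y)-\pi(y)|\le \operatorname{Prob}[X_t\ne Y_t].$$

This holds because $Y_t$ has distribution $\pi$, and $\operatorname{Prob}[X_t\in S]-\operatorname{Prob}[Y_t\in S]\le\operatorname{Prob}[X_t\ne Y_t]$ for every set $S$ of states.

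## 2 The chain and the known proofs

Let $G=(V,E)$ have $n$ vertices, and let $\mathcal I(G)$ be the family of its independent sets. Write $N(w)$ for the set of neighbours of $w$, and $H(X,Y)=|X\setminus Y|+|Y\setminus X|$ for the Hamming distance. Throughout, let

$$r=\frac{\lambda}{1+\lambda}.$$

From the state $X$, the chain $\mathcal M(\mathcal I(G))$ picks a uniformly random vertex $w$ and moves as follows.

- *Delete.* If $w\in X$, it removes $w$ with probability $1-r$.
- *Insert.* If $w\notin X$ and $X\cap N(w)=\emptyset$, it adds $w$ with probability $r$.
- *Drag.* If $X\cap N(w)=\{u\}$, it replaces $u$ by $w$ with probability $r/4$.

In all other cases it stays at $X$. An insertion is $\lambda$ times as likely as the deletion which undoes it, and a drag is undone by an equally likely drag. Hence the chain is reversible with respect to $\pi$.

**Theorem 2.1** (Dyer and Greenhill [7, Theorem 3.1]). *Suppose that $G$ has maximum degree $\Delta\ge3$. If $\lambda<2/(\Delta-2)$, then*

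$$\tau(\varepsilon)\le \frac{2(1+\lambda)}{2-(\Delta-2)\lambda}\;n\log(n\varepsilon^{-1}). \tag{1}$$

*If $\lambda=2/(\Delta-2)$, then*

$$\tau(\varepsilon)\le \lceil 2n^2e(1+\lambda)(\log n+1)\rceil\,\lceil\log(\varepsilon^{-1})\rceil. \tag{2}$$

In [7], the bound (1) comes from the path coupling theorem of Bubley and Dyer [3]. Four more steps lead to (2):

1. a lower bound on the probability that the distance changes, for an arbitrary pair of states;
2. a martingale hitting-time lemma of Luby, Randall and Sinclair [10];
3. a summation of hitting times over all distances;
4. Markov's inequality, applied to repeated trials.

Huber [9] gave another proof of rapid mixing for $\lambda<2/(\Delta-2)$. He represents the chain by random maps and analyses an auxiliary *bounding chain*. For the boundary case he notes that martingale theory would give an $O(n^2)$ coupling time, and omits the analysis. Bordewich and Dyer [2] and Münch and Salez [11] treat general lazy chains for which the expected distance does not grow. They arrange for the distance to fluctuate, and then also apply a martingale estimate.

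Much more is now known about the insert/delete chain, which has no drag move. See [4] for optimal mixing on bounded-degree graphs below the uniqueness threshold, and [8] for a recent short spectral argument. These results concern a different chain and do not supply the explicit bounds of Theorem 2.1.

**Remark 2.1.** Our proof borrows several ideas. The random maps are those of Huber [9]. The reduction to pairs at distance 1 is the idea of path coupling [3], which for random maps is just the triangle inequality. The count over neighbours in Lemma 3.1 is the one made in [7], with $\lambda$ factored out.

Taking a fractional power of a product of random contraction factors is a familiar device for iterated random functions [6] and randomly switched processes [1, 5]. The closest instance we know is the proof of Theorem 1.4 of Cloez and Hairer [5]. Our contribution is to observe that, once deletions are separated from additions, this device replaces all four of the steps listed above. We know of no earlier use of it for the boundary case of path coupling. No result from these papers is assumed below.

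## 3 A new proof for independent sets in graphs

We prove the following theorem, and check in Section 3.1 that it contains Theorem 2.1.

**Theorem 3.1.** *Suppose that $G$ has maximum degree $\Delta\ge3$. If $\lambda<2/(\Delta-2)$, then the mixing time of $\mathcal M(\mathcal I(G))$ satisfies (1). If $\lambda=2/(\Delta-2)$, then*

$$\tau(\varepsilon)\le\big\lceil 4n(\lambda n+1)\log(n\varepsilon^{-2})\big\rceil. \tag{3}$$

Choose $w\in V$ uniformly at random. Independently, let $c=1$ with probability $1/4$ and $c=0$ otherwise. Define two random maps on $\mathcal I(G)$, *deletion* and *addition*, by

$$D(X)=X\setminus\{w\},\qquad
A(X)=\begin{cases}(X\setminus N(w))\cup\{w\}&\text{if } |X\cap N(w)|\le c,\\ X&\text{otherwise.}\end{cases}$$

Applying $A$ with probability $r$, and $D$ otherwise, performs exactly one step of the chain. Put

$$s=\frac\Delta2,\qquad a=1-\frac1n,\qquad b=a+\frac sn.$$

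**Lemma 3.1.** *For all $X,Y\in\mathcal I(G)$,*

$$\mathbf E\,H(D(X),D(Y))= a\,H(X,Y),\qquad \mathbf E\,H(A(X),A(Y))\le b\,H(X,Y).$$

**Proof.** Deletion removes the disagreement at $w$, if there is one, and affects no other vertex. This gives the equality.

Any $X$ and $Y$ are joined, through $X\cap Y$, by $H(X,Y)$ single-vertex changes within $\mathcal I(G)$. By the triangle inequality it is enough to treat addition when $X=Y\cup\{v\}$ with $v\notin Y$.

If $w=v$, both images equal $X$. If $w\notin N(v)\cup\{v\}$, the images still differ only at $v$. Now let $w\in N(v)$, so that $w\notin X$. If $w$ has $k$ neighbours in $Y$, then it has $k+1$ in $X$. When $c<k$, neither set moves. When $c=k$, only $Y$ moves, and the distance rises by $k+1$. When $c>k$, both move to the same set. The expected rise is therefore

$$(k+1)\operatorname{Prob}[c=k]-\operatorname{Prob}[c>k].$$

This is $\frac34-\frac14$ for $k=0$, is $2\cdot\frac14$ for $k=1$, and vanishes for $k\ge2$. Averaging over $w$, the expected distance is at most $1-1/n+\Delta/(2n)=b$. □

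**Proof of Theorem 3.1.** Fix $X_0$, draw $Y_0$ from $\pi$, and run both copies with the same random maps, chosen independently of $Y_0$. Let $h=\mathbf E\,H(X_0,Y_0)\le n$. Set $\xi_i=b$ if step $i$ is an addition and $\xi_i=a$ if it is a deletion. The $\xi_i$ are independent, with common mean

$$\beta=1-\frac{1-rs}{n}.$$

Conditioning on the $\xi_i$ does not affect $Y_0$ or the choices of $w$ and $c$. Applying Lemma 3.1 at each step, we obtain

$$\operatorname{Prob}[X_t\ne Y_t\mid \xi_1,\dots,\xi_t]\ \le\ \mathbf E[H(X_t,Y_t)\mid \xi_1,\dots,\xi_t]\ \le\ h\,\xi_1\cdots\xi_t. \tag{4}$$

The left side lies in $[0,1]$, so it is also at most $\sqrt{h\,\xi_1\cdots\xi_t}$. Taking expectations in both bounds gives

$$\operatorname{Prob}[X_t\ne Y_t]\le\min\Big\{h\beta^t,\ \sqrt h\,\big(\mathbf E\sqrt{\xi_1}\big)^t\Big\}. \tag{5}$$

Suppose that $\lambda<2/(\Delta-2)$, that is, $rs<1$. With $h\le n$, the first bound in (5) already gives (1), rounded up to an integer. To avoid the rounding, take a vertex $u\notin X_0$. Removing $u$ from an independent set containing it divides the weight by $\lambda$, so $\operatorname{Prob}[u\in Y_0]\le r$. Thus $h\le n-1+r\le n\beta$, and

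$$d(t)\le n\beta^{t+1}\le n\,e^{-(t+1)(1-rs)/n}.$$

It follows that $\tau(\varepsilon)\le n\log(n\varepsilon^{-1})/(1-rs)$, which is (1).

Suppose instead that $\lambda=2/(\Delta-2)$, that is, $rs=1$. Then $\beta=1$, $b-a=1/(rn)$ and $b=1+1/(\lambda n)$. Since $\sqrt b-\sqrt a\ge (b-a)/(2\sqrt b)$,

$$\big(\mathbf E\sqrt{\xi_1}\big)^2=\beta-r(1-r)\big(\sqrt b-\sqrt a\big)^2\le 1-\frac{r(1-r)(b-a)^2}{4b}=1-\frac1{4n(\lambda n+1)}.$$

The second bound in (5) now gives

$$d(t)^2\le n\exp\Big(-\frac{t}{4n(\lambda n+1)}\Big),$$

and (3) follows. □

**Remark 3.1.** At the boundary, the product in (4) has mean 1 for every $t$. For large $t$, however, this mean comes from rare sequences with too few deletions, on which the right side of (4) is far greater than 1. The square root reduces the weight given to those sequences.

### 3.1 Comparing the two boundary bounds

We show that (3) implies (2) whenever $n\ge3$ and $\lambda\le3$. This covers graphs, where $n\ge4$ and $\lambda\le2$, and it will also cover hypergraphs. Let $L=\lceil\log(\varepsilon^{-1})\rceil\ge1$. Then

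$$4n(\lambda n+1)\le 4n^2\big(\lambda+\tfrac13\big)\le\tfrac{10}3n^2(1+\lambda)$$

and, since $\log n\ge1$,

$$\log(n\varepsilon^{-2})\le(\log n+2)L\le\tfrac32(\log n+1)L.$$

The product is at most $5n^2(1+\lambda)(\log n+1)L$. As $5<2e$ and the right side of (2) is an integer, (2) follows. This completes the proof of Theorem 2.1.

**Remark 3.2.** For graphs, the right side of (3) is $O(\Delta^{-1}n^2\log(n\varepsilon^{-1}))$ with an absolute implied constant, so it improves on (2) by a factor of order at least $\Delta$. We do not claim that it is optimal. For fixed $\Delta$ and $\varepsilon$, the estimate mentioned by Huber [9] is smaller by a factor of order $\log n$.

## 4 Independent sets in hypergraphs

Now let $G=(V,E)$ be a hypergraph on $n$ vertices, all of whose edges have at least two vertices. Let $m$ be the maximum edge size and $\Delta$ the maximum number of edges containing a vertex. A set is again *independent* if it contains no edge, and $\pi$ is defined as before.

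For $X\in\mathcal I(G)$, let $B_w(X)$ be the set of edges contained in $X\cup\{w\}$. Every such edge contains $w$. Put

$$\theta=\frac{m-1}{2m}\ge\frac14.$$

Make the following independent choices: a uniformly random vertex $w$; a value $c$, equal to 1 with probability $\theta$ and to 0 otherwise; and, given $w$, a uniformly random $u_e\in e\setminus\{w\}$ for each edge $e$ containing $w$. Keep $D(X)=X\setminus\{w\}$, and define

$$A(X)=\begin{cases}(X\cup\{w\})\setminus\{u_e:e\in B_w(X)\}&\text{if }|B_w(X)|\le c,\\ X&\text{otherwise.}\end{cases}$$

Applying $A$ with probability $r$, and $D$ otherwise, gives the chain of [7, Section 4]. It is reversible with respect to $\pi$. Indeed, insertions and deletions balance as before. If two states differ by a drag, their union contains exactly one edge $e$, and the move has probability $r\theta/(n(|e|-1))$ in each direction.

The next theorem is [7, Theorem 4.1], with a sharper bound in the boundary case.

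**Theorem 4.1.** *Suppose that $(m-1)\Delta>m$, and let $\lambda_0=m/((m-1)\Delta-m)$. If $\lambda<\lambda_0$, then*

$$\tau(\varepsilon)\le\frac{m(1+\lambda)}{m-((m-1)\Delta-m)\lambda}\;n\log(n\varepsilon^{-1}).$$

*If $\lambda=\lambda_0$, then (3) holds, and so does (2).*

**Proof.** We first establish Lemma 3.1 with $s=2\theta\Delta$. The statement about deletion and the reduction to $X=Y\cup\{v\}$, $v\notin Y$, are unchanged. If $w=v$, then $A(X)=A(Y)=X$.

Let $w\ne v$. Then $B_w(Y)$ consists of those edges of $B_w(X)$ which avoid $v$. Write $k=|B_w(Y)|$ and $j_w=|B_w(X)|-k$. We claim that the expected rise in distance is at most $2\theta j_w$. If $j_w=0$, the images still differ only at $v$. If $j_w\ge1$, then $w\notin X$, and there are four possibilities.

- If $k\ge2$, neither set moves.
- If $k=1$, only $Y$ can move. It does so with probability $\theta$, and the distance then rises by 2.
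- If $k=0$ and $B_w(X)=\{e\}$, the distance becomes 0 when $c=1$ and $u_e=v$, and becomes 2 otherwise. The expected rise is $1-2\theta/(|e|-1)\le1-1/m=2\theta$.
- If $k=0$ and $j_w\ge2$, then $Y$ gains $w$ and $X$ does not move. The rise is $1\le2\theta j_w$.

This proves the claim. An edge $e$ counted by $j_w$ contains $v$ and satisfies $e\setminus X=\{w\}$, so it is counted for only one $w$. Hence $\sum_{w\ne v}j_w\le\Delta$, and the expected distance is at most $1-1/n+2\theta\Delta/n=b$.

Apart from Lemma 3.1 and the stationarity of $\pi$, the proof of Theorem 3.1 used only that $s>1$, that $V$ is not independent, and that subsets of independent sets are independent. All of these hold here, and $\lambda_0=1/(s-1)$. That proof therefore gives $\tau(\varepsilon)\le n\log(n\varepsilon^{-1})/(1-rs)$ when $\lambda<\lambda_0$, which is the stated bound, and it gives (3) when $\lambda=\lambda_0$.

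Finally, $s>1$ forces either $\Delta\ge3$, or $\Delta=2$ and $m\ge3$. In both cases $n\ge3$ and $s\ge4/3$, so $\lambda_0\le3$. By Section 3.1, (3) implies (2). □

**Remark 4.1.** The last of the four possibilities can occur when two edges share two vertices. It is not among the special cases listed in the proof of [7, Theorem 4.1]. As shown above, it does no harm, because such a vertex $w$ accounts for at least two of the edges at $v$.
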